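# A SHORT CONVERGENCE PROOF FOR MULTIDIMENSIONAL SCALING WITH RESTRICTIONS

Claude

*Autonomous unpublished manuscript*

The convergence theorem of De Leeuw and Heiser for restricted multidimensional scaling is derived from a single inequality, without point-to-set maps or results from convex analysis. As in the original, the weights are irreducible, the restrictions admit metric projections, and they must be convex only for the statement about successive differences. Configurations are taken up to translation.

## 1. Introduction

In multidimensional scaling (MDS) we often know something about the configuration before we fit it. Coordinates may be fixed, or ordered, or the points may have to lie on a circle. De Leeuw and Heiser [5] treat all such restrictions with one algorithm, which computes an unrestricted update and projects it on the set of admissible configurations.

There are three things we can mean by saying that this algorithm converges. The first is that the loss values decrease to a limit. The second is that the configurations have subsequential limits, and that these are fixed points of the algorithm. The third is that the steps tend to zero. The main result of [5], contained in its Theorems 3, 5, 7 and 8, gives the first two properties whenever the projections exist, and the third if the restrictions are also convex. Convergence of the whole sequence of configurations is not asserted there, and we do not assert it here.

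The second property is the one that takes work. The loss is not differentiable where points coincide, so the update can jump, and the projection on a nonconvex set can jump as well. We show that neither operation has to be studied. The unrestricted updates of $X$ are exactly the points $Z$ with the following property: in any move away from $X$, the loss falls at least as much as the squared distance to $Z$ does. The whole theorem follows by making substitutions in this inequality.

## 2. Related work

The unrestricted algorithm is due to Guttman [7], and its convergence to De Leeuw [2]; see also [3, 4]. Arguments that bear on the restricted case are of three kinds.

The first kind is the original one [5]. Homogeneity of the distances is used to construct a majorizing function, and then, in a chain of Cauchy–Schwarz inequalities, to bound the subgradients. This bound gives a bound on the iterates. The subgradient map is closed (Rockafellar [12]), and so are the projection and the composition of the two. Zangwill's convergence theorem [13] then applies. The convex case uses, in addition, the variational inequality for projections.

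The second kind treats the loss as a difference of convex functions (Pham Dinh and Le Thi [10]). A concise recent version is Niu [9, Lemmas 3.1–3.2, Theorem 3.4]. It assumes that the iterates and subgradients are bounded, shows that the steps vanish, and passes to the limit in the first order conditions, using the closed graphs of subgradients and normal cones. It needs convex restrictions throughout.

The third kind passes to the limit in the inequality which says that the update is optimal. The shortest example we know is Razaviyayn, Hong and Luo [11, Theorem 1], and we borrow this idea. Their theorem does not cover our problem. It is stated for convex sets, takes the existence of limit points as given, and needs a majorizing function that depends continuously on the current point, which fails in MDS where points coincide. Continuity can be restored by introducing an auxiliary vector for each pair of points, as Gur, Sabach and Shtern [6] do for sensor networks. To recover the theorem of [5] in that way one must also show that the optimal auxiliary vectors describe exactly the subgradients.

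Our ingredients are classical. The "only if" half of Theorem 1 below is the majorization inequality of [2, 5]. It is a global case of the nonsmooth descent lemma used by Aragón-Artacho et al. [1] and by Kanzow, Krüger and Lehmann [8]. Our midpoint argument is the usual one for nearest points in a convex set.

What we contribute is the removal of steps, by two observations. First, the inequality is *equivalent* to the definition of a subgradient, so a limit in it identifies the limiting update. Second, the inequality can be evaluated *at the unrestricted update itself*, which puts the updates in the same level set as the iterates. We therefore need no homogeneity, no separate bound on subgradients, no closedness theorems, no first order conditions, no auxiliary variables and no general convergence theorem. In this sense the proof is simpler than any we know. It uses the triangle inequality, the parallelogram law and the Bolzano–Weierstrass theorem.

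## 3. Algorithm model

A *configuration* is an $n\times p$ matrix $X$, and $d_{ij}(X)$ is the Euclidean distance between its rows $x_i$ and $x_j$. The weights $w_{ij}$ and dissimilarities $\delta_{ij}$ are non-negative, with $\sum w_{ij}\delta_{ij}^2=1$. All sums are over $i,j=1,\ldots,n$. The loss, to be minimized over a set $\Omega$, is

$$\sigma(X)=\sum w_{ij}(\delta_{ij}-d_{ij}(X))^2=1-2\rho(X)+\|X\|^2,$$

where

$$\rho(X)=\sum w_{ij}\delta_{ij}d_{ij}(X),\qquad \|X\|^2=\sum w_{ij}d_{ij}^2(X)=\operatorname{tr}X'VX.$$

Here $V$ is the symmetric matrix with off-diagonal elements $-(w_{ij}+w_{ji})$ and zero row sums. Our $\|X\|$ is the $\eta(X)$ of [5]. As in [5] we assume that $V$ is irreducible, i.e. that the pairs with positive weight form a connected graph. Then $\langle X,Y\rangle=\operatorname{tr}X'VY$ is an inner product on the space $E$ of centered configurations.

Translations change none of these quantities. We therefore replace every configuration, including those in $\Omega$, by its centered version, and work in $E$. This convention is implicit in [5], where $\{X\mid\eta(X)\leqslant c\}$ is called compact. Without it the iterates could drift off by translation.

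The *unrestricted updates* of $X$ are the elements of

$$G(X)=\{Z\in E\mid \rho(Y)\geqslant\rho(X)+\langle Z,Y-X\rangle\ \text{ for all }Y\in E\}.$$

This is the set written $V^-\partial\rho(X)$ in [5]. Indeed, applying the subgradient inequality to translates of $X$ shows that each $U\in\partial\rho(X)$ is centered, and the centered matrices are exactly the matrices $VZ$ with $Z\in E$.

The set $G(X)$ is not empty. Consider the linear function of $Y$ given by $\sum w_{ij}\delta_{ij}(x_i-x_j)'(y_i-y_j)/d_{ij}(X)$, omitting the terms with $d_{ij}(X)=0$. It is at most $\rho(Y)$, by Cauchy–Schwarz, with equality at $Y=X$. If we write it as $\langle Z,Y\rangle$, then $Z\in G(X)$. This particular $Z$ is the Guttman transform, but we allow any choice.

**Theorem 1.** *For $X,Z\in E$ we have $Z\in G(X)$ if and only if*

$$\sigma(X)-\sigma(Y)\geqslant\|X-Z\|^2-\|Y-Z\|^2\quad\text{for all }Y\in E.\tag{1}$$

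**Proof.** The left side minus the right side is $2\{\rho(Y)-\rho(X)-\langle Z,Y-X\rangle\}$. ∎

Let $P(Z)$ be the set of points of $\Omega$ nearest to $Z$. As in [5] we assume that $\Omega$ is *proximinal*, which means that $P(Z)$ is never empty. Then $\Omega$ is closed, because a point of its closure is at distance zero from a nearest point. A configuration $X$ is *desirable* if $X\in P(Z)$ for some $Z\in G(X)$.

The algorithm starts with $X^0\in\Omega$. It stops if $X^k$ is desirable, and otherwise it chooses any

$$Z^k\in G(X^k),\qquad X^{k+1}\in P(Z^k).$$

The next result, which is Theorem 4 of [5], explains the stopping rule.

**Theorem 2.** *Every minimizer $X$ of $\sigma$ on $\Omega$ is desirable.*

**Proof.** Take $Z\in G(X)$. For $Y\in\Omega$ the left side of (1) is at most zero, so $\|X-Z\|\leqslant\|Y-Z\|$. ∎

We come to the main theorem. Its four parts contain Theorems 3, 5, 7 and 8 of [5], in that order.

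**Theorem 3.** *Suppose that $V$ is irreducible, that $\Omega\subseteq E$ is proximinal, and that the algorithm does not stop.*

*(a) The sequence $\sigma(X^k)$ decreases strictly to a limit $\sigma_\infty$.*

*(b) All $X^k$ and $Z^k$ lie in the compact set $\{X\in E\mid\|X\|\leqslant1+\sqrt{\sigma(X^0)}\}$. In particular $X^k$ has convergent subsequences.*

*(c) Every subsequential limit $X$ of $X^k$ is desirable, and has $\sigma(X)=\sigma_\infty$.*

*(d) If $\Omega$ is convex, then $\sum_k\|X^{k+1}-X^k\|^2\leqslant4\sigma(X^0)$. In particular $\|X^{k+1}-X^k\|\to0$.*

**Proof.** Apply (1) to $X^k$ and $Z^k$, with $Y=X^{k+1}$. No point of $\Omega$ is nearer to $Z^k$ than $X^{k+1}$, so

$$\sigma(X^k)-\sigma(X^{k+1})\geqslant\|X^k-Z^k\|^2-\|Y-Z^k\|^2\quad\text{for all }Y\in\Omega.\tag{2}$$

(a) *Take $Y=X^{k+1}$ in* (2). The right side is positive, because $X^k\notin P(Z^k)$. Thus $\sigma(X^k)$ decreases strictly, and being non-negative it converges.

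(b) *Take $Y=Z^k$ in* (1). This gives $\sigma(Z^k)\leqslant\sigma(X^k)\leqslant\sigma(X^0)$. And $\|X\|\leqslant1+\sqrt{\sigma(X)}$ for every $X$, by the triangle inequality for weighted sums of squares applied to $d_{ij}=\delta_{ij}+(d_{ij}-\delta_{ij})$.

(c) *Fix $Y$ and let $k\to\infty$* along a subsequence with $X^k\to X$. By (b) we may suppose that also $Z^k\to Z$. Then $X\in\Omega$, and $\sigma(X)=\sigma_\infty$ by continuity. In the limit (1) says that $Z\in G(X)$. The left side of (2) tends to zero, so in the limit (2) says that $X\in P(Z)$.

(d) *Take $Y=\frac12(X^k+X^{k+1})$ in* (2). By the parallelogram law the right side is

$$\tfrac12\big(\|X^k-Z^k\|^2-\|X^{k+1}-Z^k\|^2\big)+\tfrac14\|X^{k+1}-X^k\|^2,$$

and the first term is non-negative. Now sum over $k$. ∎

This completes the proof of the main result. What follows shows that the variants of the algorithm discussed in [5] need little more.

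If projections are expensive, [5] allows a step that only moves closer to $Z^k$. Let $Q$ assign to each $(Z,X)\in E\times\Omega$ a non-empty subset of $\Omega$, and let its graph be closed. Suppose that $Y\in Q(Z,X)$ implies $\|Y-Z\|\leqslant\|X-Z\|$, with equality only if $X\in P(Z)$.

**Theorem 4.** *Parts (a), (b) and (c) of Theorem 3 remain true if the update is $X^{k+1}\in Q(Z^k,X^k)$.*

**Proof.** By (1), the inequality in (2) still holds for the single choice $Y=X^{k+1}$, with a positive right side. This is all that (a) and (b) require. In (c) refine the subsequence so that $(X^k,Z^k,X^{k+1})\to(X,Z,Y)$. As before $X\in\Omega$, $\sigma(X)=\sigma_\infty$ and $Z\in G(X)$. In the limit our inequality gives $\|Y-Z\|\geqslant\|X-Z\|$. Since $Y\in Q(Z,X)$ there is equality, and thus $X\in P(Z)$. ∎

## 4. Unrestricted scaling

For $\Omega=E$ consider the relaxed update $X^{k+1}=Z^k+\alpha(X^k-Z^k)$, with a fixed $\alpha$ satisfying $-1<\alpha<1$. Theorem 4 applies with $Q(Z,X)=\{Z+\alpha(X-Z)\}$. Moreover (1) gives

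$$\sigma(X^k)-\sigma(X^{k+1})\geqslant(1-\alpha^2)\|X^k-Z^k\|^2=\frac{1+\alpha}{1-\alpha}\,\|X^{k+1}-X^k\|^2,$$

so the squared steps are again summable.

## 5. Individual differences

Suppose there are $m$ normalized dissimilarity matrices, each with its own irreducible weights and its own configuration. Take for $E$ the product of the $m$ spaces, adding the inner products. Take for $\sigma$ the sum of the losses, and for $G$ the product of the sets of updates. Theorem 1 still holds: in one direction we add the $m$ inequalities, and in the other we vary one configuration at a time. The triangle inequality now gives $\|X\|\leqslant\sqrt m+\sqrt{\sigma(X)}$. Theorems 3 and 4 follow as before for any proximinal subset $\Omega$ of the product, with $\sqrt m$ in place of $1$ in (b).

## 6. Nonmetric scaling

Let the matrix $\Delta=\{\delta_{ij}\}$ range over a non-empty compact set $D$ of non-negative normalized matrices. Write $\sigma_\Delta$ and $G_\Delta$ for the corresponding loss and updates, and put $\sigma_*=\min_{\Delta\in D}\sigma_\Delta$. In iteration $k$ we choose a $\Delta^k$ that attains this minimum at $X^k$, and a $Z^k\in G_{\Delta^k}(X^k)$. We stop if $X^k\in P(Z^k)$, and otherwise take $X^{k+1}\in P(Z^k)$. Suppose the algorithm does not stop.

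We have $\sigma_*\leqslant\sigma_{\Delta^k}$, with equality at $X^k$. Hence (1) holds at $(X^k,Z^k)$ with $\sigma_*$ in place of $\sigma$, and (2), (a), (b) and (d) follow as in Theorem 3. In (c) we also let $\Delta^k\to\Delta$ along the subsequence. The loss is jointly continuous in $\Delta$ and $X$, so $\Delta$ is optimal for $X$, and $\sigma_*(X)=\lim\sigma_*(X^k)$. The limit of (1) for $\sigma_{\Delta^k}$ gives $Z\in G_\Delta(X)$, and the limit of (2) gives $X\in P(Z)$. Thus every subsequential limit is desirable for some matrix in $D$ that fits it best.
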